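\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\oS}{\overline{\mathcal{S}}}
\newcommand{\Rf}{R_{\mathrm{fix}}}
\newcommand{\Ra}{R_{\mathrm{ad}}}
\allowdisplaybreaks

\title{Weakly Secure Summation with Unknown Sensitive Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weakly secure summation, a server computes the sum of $K$ independent uniform inputs, while prescribed sets of inputs stay hidden from the server and prescribed sets of colluding users. Li, Zhao and Sun determined the optimal key rate $R_0$. We ask how far this rate can be lowered when the secret in each protected input is only a \emph{feature}, i.e., a function whose length is a fraction $s\in(0,1)$ of the input length, and one scheme must hide every choice of features with vanishing leakage. We assume that no protected set and colluding set together contain all users. If the features are chosen independently of the keys, the optimal rate is $sR_0$ for all security and collusion patterns. If they may be chosen after seeing the colluders' keys, a threshold appears: when any $S\ge1$ inputs are protected against any $T$ colluders, the rate $sR_0$ is achievable if and only if $K-S-T\ge\min(T+1,1/s)$. In this adaptive model with $S=1$ and $T=K-2$, the rate is $\Omega(sK\log\min(K,1/s))$, so its ratio to $sR_0$ is unbounded. The lower bounds cover nonlinear schemes with messages of any length.
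\end{abstract}

\section{Introduction}

This work concerns the amount of key consumed by information theoretic secure summation \cite{ZS}. Each of $K$ users encodes an input with a key and sends one message to a server, which must recover the sum of the inputs. Hiding everything else takes $K-1$ key symbols per input symbol. Li, Zhao and Sun \cite{LZS} showed that less key suffices if only certain sets of inputs need protection from certain sets of colluders, and found the optimal rate $R_0$ for all such patterns. For instance, protecting any $S$ inputs from any $T$ colluders costs $\min(S+T,K-1)$.

As $R_0$ is exact, a further saving must come from a weaker requirement. The saving in \cite{LZS} arises because the adversary is interested in a few users, although the designer does not know which. We apply the same principle inside each input. The sensitive part of an input of length $L$ is an unknown function of it, of length about $sL$, which we call a feature. One would hope to pay $sR_0$. Whether this is possible depends on when the features are selected. \emph{Fixed} features are selected independently of the keys, while \emph{adaptive} features may depend on the keys of the colluders. The second notion is relevant when keys are distributed in advance and the server later influences how private data are turned into inputs, as it does by choosing the model in federated learning. When whole inputs are protected, the two notions coincide.

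Later work has extended \cite{LZS} to decentralized and multi-server networks \cite{LZC,LZHC}. Other work protects a given linear function of the inputs \cite{YS} or bounds the total leakage \cite{CKY}. In these models the quantities to be protected are specified in advance. Hiding all functions of a high-entropy message with a short key is the subject of entropic security \cite{RW,DS} and maximal correlation secrecy \cite{LEG1}, and our requirement follows that idea. Those works treat a cipher with a single key. Here the masks must cancel in the sum and the adversary holds some of the keys. To our knowledge, the effect of these two constraints has not been determined before.

Our main result is an exact criterion for the rate $sR_0$ to be achievable against adaptive features, for symmetric patterns with $S+T<K$. It is achievable precisely when the $K-S-T$ users who are neither targeted nor colluding outnumber the colluders, or number at least $1/s$. For $S=1$ and $s\le1/(T+1)$, this reads $K\ge2T+2$, an honest majority among the users and the server. No such threshold is present in $R_0$. We also show that with $K-2$ colluders the adaptive rate can exceed $sR_0$ by an arbitrarily large factor. For fixed features, in contrast, the optimal rate is $sR_0$ for every pattern in which no protected set and colluding set cover all users.

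\section{Problem Statement and Definitions}

There are $K\ge2$ users, indexed by $[K]=\{1,\dots,K\}$. The inputs $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$, where $\F_q$ is any fixed finite field. A source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols is independent of the inputs and determines the keys $Z_1,\dots,Z_K$. User $k$ sends a message $X_k$, which is an arbitrary function of $(W_k,Z_k)$. For $\cA\subseteq[K]$ we write $W_\cA=(W_k)_{k\in\cA}$, and similarly for other variables. We also write $\sigma_\cA=\sum_{k\in\cA}W_k$ and $X=X_{[K]}$. Entropies are in $q$-ary units. Decoding must be exact:
\begin{equation}
\text{[Correctness]}\qquad H(\sigma_{[K]}\mid X)=0. \label{corr}
\end{equation}

A \emph{pattern} consists of a family of security sets and a family of colluding sets, both closed under taking subsets. As in \cite{LZS}, some security set is nonempty and every colluding set has at most $K-2$ members. A \emph{pair} $(\cS,\cT)$ consists of a security set and a colluding set that are disjoint. Disjointness loses nothing, since the colluders know their own inputs. Throughout we assume that
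\begin{equation}
\cS\cup\cT\ne[K]\quad\text{for every pair }(\cS,\cT). \label{cover}
\end{equation}

Fix $0<s<1$ and let $\ell=\lceil sL\rceil$. For a pair $(\cS,\cT)$ and $k\in\cS$, a \emph{fixed feature} is a variable $U_k=f_k(W_k)$ and an \emph{adaptive feature} is a variable $U_k=f_k(W_k,Z_\cT)$. In both cases $f_k$ is any function with values in $\F_q^\ell$. For either class of features, the leakage of a scheme is
\begin{equation}
\text{[Security]}\qquad \varepsilon=\max_{(\cS,\cT)}\ \max_{(f_k)_{k\in\cS}} I\big(U_\cS;X\mid\sigma_{[K]},W_\cT,Z_\cT\big). \label{sec}
\end{equation}
A rate $R$ is achievable if there are schemes with $L\to\infty$, $\varepsilon\to0$ and $\limsup L_{Z_\Sigma}/L\le R$. The infimum of the achievable rates is denoted by $\Rf(s)$ for fixed features and by $\Ra(s)$ for adaptive features. Clearly $\Ra(s)\ge\Rf(s)$. Taking $s=1$ and $\varepsilon=0$ recovers the problem of \cite{LZS}.

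\subsection{Auxiliary Definitions}

We first recall the optimal rate of \cite[Theorem 1]{LZS}, in the form it takes under (\ref{cover}).

\begin{definition}[The Rate $R_0$]
A user is \emph{explicit} if it lies in a security set. Any other user $u$ is \emph{implicit} if $\cS\cup\cT=[K]\setminus\{u\}$ for some pair. Let $\oS$ be the set of explicit and implicit users. Let $a^*$ be the largest value of $|(\cS\cup\cT)\cap\oS|$, and call the pairs that attain it \emph{extremal}. If $a^*=|\oS|$ and every user belongs to some extremal pair, then $R_0=a^*+b^*$, where
\begin{equation}
b^*=\min\ \max_{(\cS,\cT)\text{ extremal}}\ \sum_{k\in\cT\setminus\oS}b_k. \label{lp}
\end{equation}
The minimum is over nonnegative $(b_k)_{k\notin\oS}$ with $\sum_{k\notin\cS\cup\cT}b_k\ge1$ for every extremal pair. In all other cases $R_0=a^*$.
\end{definition}

\begin{definition}[Symmetric Pattern]
In the $(K,S,T)$ pattern, the security sets are all sets of at most $S\ge1$ users, and the colluding sets are all sets of at most $T\ge0$ users. We put $r=K-S-T$. Assumption (\ref{cover}) says that $r\ge1$, and then $R_0=S+T$ by \cite{LZS}.
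\end{definition}

\section{Results}

\begin{theorem}\label{t1}
For every pattern satisfying (\ref{cover}) and every $0<s<1$, we have $\Rf(s)=sR_0$.
\end{theorem}

\begin{theorem}\label{t2}
For the $(K,S,T)$ pattern with $r=K-S-T\ge1$ and every $0<s<1$,
\begin{equation}
\Ra(s)=s(S+T)\quad\text{if and only if}\quad r\ge\min(T+1,\,1/s).
\end{equation}
In the remaining case, where $r\le T$ and $rs<1$, every integer $m\ge1$ gives the bound
\begin{equation}
\Ra(s)\ge s(S+T)+(T-r+1)\gamma_m,\qquad \gamma_m=\frac{1-rs-(1-s)^m}{r+mS+\binom{m+1}{2}}, \label{gap}
\end{equation}
and $\gamma_m>0$ for large $m$.
\end{theorem}

\begin{theorem}\label{t3}
For the $(K,1,K-2)$ pattern with $K\ge3$ and every $0<s<1$,
\begin{equation}
\frac{sK}{128}\log_2\min(K,1/s)\ \le\ \Ra(s)\ \le\ s\binom K2. \label{log}
\end{equation}
In particular, for $s\le1/K$ the ratio $\Ra(s)/(sR_0)$ is at least $(\log_2K)/128$.
\end{theorem}

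The lower bounds need only $\varepsilon=o(L)$. The schemes have $\varepsilon=O(1/L)$ and messages of exactly $L$ symbols.

\begin{example}\label{ex}
Let $S=T=1$ and $s=1/2$. With four or more users, $\Rf=\Ra=1$. With three users, $\Rf=1$ but $\Ra\ge25/24$.
\end{example}

\begin{remark}
Any rate below $R_0$ requires both nonzero leakage and nonlinearity, even for fixed features. If $\varepsilon=0$, the indicator features $1\{W_k=w_k\}$ show that all of $W_\cS$ is hidden, so the converse of \cite{LZS} applies. If keys and messages are linear in the inputs and a uniform source key, then either all of $W_\cS$ is hidden or a nonzero linear form $\sum_{k\in\cS}u_k(W_k)$ is revealed. In the latter case the features $u_k(W_k)$ give $\varepsilon\ge1$.
\end{remark}

\section{Converse Proofs}

We begin with three facts that hold for every scheme. First,
\begin{equation}
H(W_k\mid X_k,Z_k)=0. \label{inv}
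\end{equation}
Otherwise, with all keys and all other inputs fixed, two values of $W_k$ would produce the same messages but different sums.

Second, $(\sigma_{[K]},W_\cT)$ is a function of $(X,Z_\cT)$ by (\ref{corr}) and (\ref{inv}), and it is independent of $(W_\cS,Z_\cT)$ by (\ref{cover}). Hence
\begin{equation}
I\big(U_\cS;X\mid\sigma_{[K]},W_\cT,Z_\cT\big)=I(U_\cS;X\mid Z_\cT). \label{simple}
\end{equation}

Third, let $U_k$ consist of the first $\ell$ symbols of $W_k$. Then (\ref{inv}) and (\ref{simple}) give, for every pair,
\begin{equation}
H(Z_\cS\mid X,Z_\cT)\ge H(U_\cS\mid X,Z_\cT)\ge|\cS|\ell-\varepsilon. \label{basic}
\end{equation}

\subsection{Proof of $\Rf(s)\ge sR_0$}

This part adapts the converse of \cite{LZS} to features and nonzero leakage. Take a sequence of schemes of rate $R$, and keep $U_k$ as in (\ref{basic}). Along a subsequence, $h(\cA)=\lim H(U_\cA\mid X)/\ell$ exists for every $\cA\subseteq[K]$. Write $h(\cA\mid\cB)=h(\cA\cup\cB)-h(\cB)$. The function $h$ is monotone and submodular, and $h(k)\le1$. By (\ref{inv}), $R\ge s\,h([K])$. By (\ref{corr}) and (\ref{basic}),
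\begin{equation}
h(k\mid[K]\setminus\{k\})=0,\qquad h(\cS\mid\cT)=|\cS|\ \text{ for every pair}. \label{h1}
\end{equation}
For a pair $(\cS,\cT)$ and $k\in\cS$, put $\cJ=(\cS\cup\cT)\setminus\{k\}$. Then (\ref{h1}) implies
\begin{equation}
h\big([K]\setminus(\cS\cup\cT)\mid\cJ\big)\ge h(k\mid\cJ)\ge1. \label{h2}
\end{equation}
In particular, for each implicit user $u$ there is an explicit user $k$ with $h(u\mid[K]\setminus\{u,k\})\ge1$. Indeed, the pair that makes $u$ implicit has $\cS\neq\emptyset$, because $|\cT|\le K-2$.

Now take an extremal pair. Starting from $\cT\setminus\oS$, add the implicit users of $\cT$, then the explicit users of $\cT$, and finally $\cS$. Each implicit user raises $h$ by $1$, since no explicit user has been added yet. Each explicit user raises $h$ by $1$, by (\ref{h1}) and closure under subsets. Thus
\begin{equation}
h([K])\ge a^*+h(\cT\setminus\oS). \label{h3}
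\end{equation}
This settles the case $R_0=a^*$.

In the other case, put $b_k=h(k\mid\{j\notin\oS:j<k\})$ for $k\notin\oS$. For an extremal pair, $[K]\setminus\oS$ is the disjoint union of $\cT\setminus\oS$ and $[K]\setminus(\cS\cup\cT)$. We may assume $\cS\ne\emptyset$, by moving one explicit user from $\cT$ to $\cS$ if necessary. The chain rule and (\ref{h2}) give
\[
\sum_{k\notin\cS\cup\cT}b_k\ge h\big([K]\setminus(\cS\cup\cT)\mid\cT\setminus\oS\big)\ge1,
\qquad \sum_{k\in\cT\setminus\oS}b_k\le h(\cT\setminus\oS).
\]
So $(b_k)$ is feasible in (\ref{lp}), and (\ref{h3}) yields $h([K])\ge a^*+b^*$. \qed

\subsection{An Inequality for Adaptive Features}

To go beyond $sR_0$, we add up several copies of one input, drawn independently given the keys of some colluders. Security forces the adversary's uncertainty about this sum to approach $L$. On the other hand, short keys that cancel keep this uncertainty small.

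For the first claim we use the strong functional representation lemma of Li and El Gamal \cite[Theorem 1]{LEG2}. It states that any finite random variables $W,Y$ can be realized with $Y$ a function of $(W,\Omega)$, where $\Omega$ is finite and independent of $W$, and, in bits,
\[
H(Y\mid\Omega)\le I(W;Y)+\log_2(I(W;Y)+1)+4.
\]
For $W\in\F_q^L$, the last two terms amount to at most $\kappa=(\log_2(L\log_2q+1)+4)/\log_2q$ in $q$-ary units. Note that $\kappa=o(L)$.

\begin{lemma}\label{noise}
Let $W$ be uniform on $\F_q^L$, and let $E$ satisfy $I(f(W);E)\le\eta$ for all $f:\F_q^L\to\F_q^\ell$. Then every $\F_q^L$-valued variable $A$ independent of $(W,E)$ satisfies
\[
L-H(W+A\mid E)\le(1-s)(L-H(A))+\eta+\kappa.
\]
\end{lemma}

\begin{proof}
Put $Y=W+A$, so that $I(W;Y)=L-H(A)$ and $I(Y;E)=L-H(W+A\mid E)$. Represent $Y$ as above, with $\Omega$ independent of $(W,E)$. This preserves the law of $(W,Y,E)$. We have $H(Y\mid\Omega)=I(W;Y,\Omega)\ge I(W;Y)$. Also $I(Y;E\mid\Omega)=I(Y,\Omega;E)\ge I(Y;E)$, so
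\[
H(Y\mid E,\Omega)\le I(W;Y)+\kappa-I(Y;E).
\]
Expand $H(Y\mid\Omega)$ over the $L$ coordinates by the chain rule, and let $U$ consist of the $\ell$ coordinates with the largest terms. Then $H(U\mid\Omega)\ge sH(Y\mid\Omega)\ge sI(W;Y)$. For each value of $\Omega$, the variable $U$ is a function of $W$. Therefore
\[
\eta\ge I(U;E\mid\Omega)\ge sI(W;Y)-H(Y\mid E,\Omega)\ge I(Y;E)-(1-s)I(W;Y)-\kappa. \qedhere
\]
\end{proof}

The second claim is a sumset estimate in the style of Kaimanovich and Vershik \cite{KV}. The use of conditionally independent copies comes from the entropic Balog--Szemer\'edi--Gowers theorem \cite{Tao}, and a closely related estimate for sums of many such copies appears in \cite[Section 6]{Energy}. We need a version with side information, which is proved in the second half of the next lemma.

\begin{lemma}\label{master}
Consider a scheme with leakage $\varepsilon$ for adaptive features, a pair $(\{k\},\cT)$, and sets $\cC\subseteq\cB\subseteq\cT$. Let $E$ be a function of $(W_j,Z_j)_{j\notin\cB}$ that is also determined by $(X,Z_\cT)$. Let $N\in\F_q^L$ and $F$ be functions of $(W_\cB,Z_\cB)$. Put
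\[
\beta=H(N\mid F,Z_\cC),\qquad \alpha=H(W_k+N\mid E,F,Z_\cC)-\beta,\qquad \delta=I(W_k,E;Z_\cB\mid Z_\cC).
\]
Then, for every integer $m\ge1$,
\begin{equation}
\big(1-(1-s)^m\big)L\le\beta+m\alpha+\binom{m+1}{2}\delta+m(\varepsilon+\kappa). \label{main}
\end{equation}
\end{lemma}

\begin{proof}
Given $(W_\cB,Z_\cB)$, draw $Q_j=(W^{(j)},E_j)$, $j\in[m]$, independently from the law of $(W_k,E)$ given $Z_\cB$. Since $W_\cB$ is independent of $(W_k,E,Z_\cB)$, each $(Q_j,W_\cB,Z_\cB)$ has the law of $(W_k,E,W_\cB,Z_\cB)$. Let $A_j=W^{(1)}+\dots+W^{(j)}$, with $A_0=0$. We bound $H(A_m\mid E_{\le m},Z_\cB)$ from both sides.

\emph{Lower bound.} Let $\eta(z)=\max_fI(f(W_k);E\mid Z_\cB=z)$, where $f:\F_q^L\to\F_q^\ell$. The maximizers define an adaptive feature $U$, which is a function of $(W_k,Z_\cB)$. By (\ref{simple}),
\[
\mathbb E\,\eta(Z_\cB)=I(U;E\mid Z_\cB)\le I(U;X,Z_\cT\mid Z_\cB)=I(U;X\mid Z_\cT)\le\varepsilon.
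\]
This is the only place where adaptivity is used. For each value of $(Z_\cB,E_{<j})$, apply Lemma \ref{noise} to $(W^{(j)},E_j)$ and $A_{j-1}$. Averaging gives
\[
L-H(A_j\mid E_{\le j},Z_\cB)\le(1-s)\big(L-H(A_{j-1}\mid E_{<j},Z_\cB)\big)+\varepsilon+\kappa.
\]
By induction,
\begin{equation}
H(A_m\mid E_{\le m},Z_\cB)\ge\big(1-(1-s)^m\big)L-m(\varepsilon+\kappa). \label{low}
\end{equation}

\emph{Upper bound.} In this part all quantities are conditioned on $Z_\cC$, which we omit. Let $\mathcal E=(E_{\le j},F)$ and $u_j=H(A_j+N\mid\mathcal E)$, so $u_0=\beta$. For $j\ge1$, each of $(A_{j-1}+N,W^{(j)})$ and $(A_{j-1},N+W^{(j)})$ determines $A_j+N$, and together they determine $(A_{j-1},N,W^{(j)})$. Submodularity gives
\begin{align}
u_j+H(A_{j-1},N,W^{(j)}\mid\mathcal E)
&\le H(A_{j-1}+N,W^{(j)}\mid\mathcal E)+H(A_{j-1},N+W^{(j)}\mid\mathcal E)\notag\\
&\le u_{j-1}+H(W^{(j)}\mid E_j)+H(A_{j-1}\mid E_{<j})+\alpha+\beta. \label{sub}
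\end{align}
The variables $Q_1,\dots,Q_m,W_\cB$ are independent given $Z_\cB$. Hence
\begin{align*}
I(A_{j-1},E_{<j};N,F)&\le I(Q_{<j};Z_\cB)\le(j-1)\delta,\\
I(Q_j;A_{j-1},E_{<j},N,F)&\le I(Q_j;Z_\cB)=\delta.
\end{align*}
So the joint entropy of $(A_{j-1},E_{<j})$, $(N,F)$ and $Q_j$ is at least the sum of their three entropies minus $j\delta$. Since $H(\mathcal E)\le H(E_{<j})+H(F)+H(E_j)$, we obtain
\[
H(A_{j-1},N,W^{(j)}\mid\mathcal E)\ge H(A_{j-1}\mid E_{<j})+\beta+H(W^{(j)}\mid E_j)-j\delta.
\]
With (\ref{sub}), this gives $u_j\le u_{j-1}+\alpha+j\delta$. Consequently,
\[
H(A_m\mid E_{\le m},Z_\cB)=H(A_m+N\mid E_{\le m},W_\cB,Z_\cB)\le u_m\le\beta+m\alpha+\binom{m+1}{2}\delta.
\]
Comparison with (\ref{low}) proves (\ref{main}).
\end{proof}

\subsection{Proof of the Lower Bound in Example \ref{ex}}

The three-user case shows how Lemma \ref{master} is applied. Write $\max_jH(Z_j)=(1/2+\gamma)L$. Take $k=1$, $\cB=\cT=\{2\}$, $\cC=\emptyset$, $E=X_1$, $N=W_2$ and $F=X_2$. By (\ref{inv}) and (\ref{basic}),
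\[
\beta\le H(Z_2)\le(1/2+\gamma)L,\qquad \delta\le I(Z_1;Z_2)\le\gamma L+\varepsilon.
\]
Moreover $\beta\ge H(W_1+W_2\mid X_1,X_2,Z_1)$, and $W_1+W_2$ is determined by $(X,Z_3)$. Thus
\[
\alpha\le I(Z_1;W_1+W_2\mid X_1,X_2)\le I(Z_1;X,Z_3)\le\gamma L+\varepsilon.
\]
For $m=2$, (\ref{main}) reads $3/4\le1/2+6\gamma+o(1)$, so $\gamma\ge1/24-o(1)$. Given the largest key, any other key still has entropy at least $L/2-\varepsilon$. The rate is therefore at least $25/24$.

\subsection{Proof of $\Ra(s)\ge s(S+T)+(T-r+1)\gamma_m$}

Assume $r\le T$. Fix any set $\cC$ of at most $T-r$ users, and define $\gamma$ by
\[
\max_{j\notin\cC}H(Z_j\mid Z_\cC)=(s+\gamma)L.
\]
We claim that $\gamma\ge\gamma_m-o(1)$. Partition $[K]$ into sets $\cA,\cS,\cT'$ of sizes $r,S,T$, with $\cC\subseteq\cT'$, and pick $k\in\cS$. The set $\cA\cup\cC$ has at most $T$ members, so Lemma \ref{master} applies with
\[
\cB=\cT=\cA\cup\cC,\qquad E=X_k,\qquad N=\sigma_\cA,\qquad F=X_\cA.
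\]
By (\ref{inv}) and (\ref{basic}),
\[
\beta\le H(Z_\cA\mid Z_\cC)\le r(s+\gamma)L,\qquad
\delta\le H(Z_k\mid Z_\cC)-H(Z_k\mid Z_\cB)\le\gamma L+\varepsilon.
\]
To bound $\alpha$, put $\cJ=(\cS\cup\cT')\setminus\{k\}$. By (\ref{inv}), $\beta\ge H(W_k+N\mid E,F,Z_\cC,Z_k)$. Also, $W_k+N=\sigma_{[K]}-\sigma_\cJ$ is determined by $(X,Z_\cJ)$. Therefore
\begin{align*}
\alpha&\le I(Z_k;W_k+N\mid E,F,Z_\cC)\le I(Z_k;X,Z_\cJ\mid Z_\cC)\\
&=H(Z_k\mid Z_\cC)+H(Z_{\cS\setminus\{k\}}\mid X,Z_{\cT'})-H(Z_\cS\mid X,Z_{\cT'})\\
&\le S(s+\gamma)L-(SsL-\varepsilon)=S\gamma L+\varepsilon.
\end{align*}
Substituting in (\ref{main}) and dividing by $L$ gives
\[
1-(1-s)^m\le rs+\Big(r+mS+\binom{m+1}{2}\Big)\gamma+o(1),
\]
which is the claim.

By the claim, we can choose $T-r+1$ users in turn so that each key has entropy at least $(s+\gamma_m-o(1))L$ given the earlier ones. Next add $r-1$ further users one at a time, which brings the count to $T$, and then a block of $S$ users. By (\ref{basic}), these contribute at least $(r-1+S)sL-r\varepsilon$. The chain rule now gives (\ref{gap}). \qed

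\subsection{Proof of the Lower Bound in Theorem \ref{t3}}

If the keys are short, then many of them are nearly independent after suitable conditioning. Among these users, we take $N$ to be the sum over one block and let $F$ include the sum over two blocks. Conditioning one summand on a sum in this way is a device from the entropic proof of Marton's conjecture \cite{GGMT}. Cohen and Zakharov \cite{CZ} use it to study the additive interaction of exactly independent variables. We do not need their structure theorems.

Let $\mu=\min(K,1/s)$. If $\mu<16$, the bound follows from $\Ra(s)\ge s(K-1)$. Otherwise, put
\[
p=\lfloor\tfrac14\log_2\mu\rfloor\ge\tfrac18\log_2\mu,\qquad n_0=2^{p-1},\qquad m=pn_0.
\]
Then $m\le4^{p-1}\le\sqrt\mu/4$. Hence $K\ge16m^2\ge16n_0$ and $ms\le1$.

\emph{Step 1: the number of keys to condition on.} For $0\le j<K$, let $d_j$ be the average of $H(Z_k\mid Z_\cC)/L$ over all sets $\cC$ of size $j$ and all $k\notin\cC$. The sequence $(d_j)$ is nonincreasing and sums to $H(Z_{[K]})/L$. With $d=2L_{Z_\Sigma}/(KL)$, it follows that $d_j\le d$ for $j\ge\lfloor K/2\rfloor$. The number of consecutive intervals of length $2n_0$ that fit between $\lfloor K/2\rfloor$ and $K-1$ is at least
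\[
\frac{K/2-1}{2n_0}-1\ge\frac{K}{8n_0}.
\]
So there is an integer $c$ with $c+2n_0\le K-1$ and
\begin{equation}
d_c\le d,\qquad d_c-d_{c+2n_0}\le 8n_0d/K. \label{window}
\end{equation}

\emph{Step 2: the block size.} Below, $\mathbb E$ denotes the average over disjoint sets with $|\cC|=c$ and $|\cD|=|\cD'|=n$, where $\cD'$ is drawn only if it appears. Define
\begin{align*}
g(n)&=\mathbb E\,H(\sigma_\cD\mid X_\cD,Z_\cC)/L, &&0\le n\le2n_0,\\
\phi(n)&=\mathbb E\,H(\sigma_\cD\mid\sigma_{\cD\cup\cD'},X_{\cD\cup\cD'},Z_\cC)/L, &&0\le n\le n_0.
\end{align*}
By (\ref{inv}) and (\ref{window}), $\phi(n)\le g(n)\le nd$. Furthermore,
\[
\phi(n)=\mathbb E\,H(\sigma_\cD,\sigma_{\cD'}\mid X_{\cD\cup\cD'},Z_\cC)/L-g(2n)\le2g(n)-g(2n).
\]
Summing over powers of two, we get a telescoping bound:
\[
\sum_{i=0}^{p-1}\frac{\phi(2^i)}{2^{i+1}}\le g(1)-\frac{g(2^p)}{2^p}\le d.
\]
Thus $\phi(2^i)/2^i\le2d/p$ for some $i<p$. As $\phi(0)=0$, there is an integer $0\le n<n_0$ with
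\begin{equation}
\phi(n+1)-\phi(n)\le2d/p. \label{inc}
\end{equation}

\emph{Step 3: applying the inequality.} Take disjoint sets $\cC,\cD,\cD'$ of sizes $c,n,n$, and two further users $k,k'$. Apply Lemma \ref{master} with $\cT=[K]\setminus\{k,k'\}$, $\cB=\cC\cup\cD\cup\cD'$ and
\[
E=(X_k,X_{k'},W_k+W_{k'}),\qquad N=\sigma_\cD,\qquad F=(X_{\cD\cup\cD'},\sigma_{\cD\cup\cD'}).
\]
This is allowed because $W_k+W_{k'}=\sigma_{[K]}-\sigma_\cT$ is determined by $(X,Z_\cT)$. Now average over all such choices. First, $\mathbb E\beta/L=\phi(n)\le n_0d$. Second, $(E,F)$ determines the messages and the input sum of the users in $(\cD\cup\{k\})\cup(\cD'\cup\{k'\})$. So by (\ref{inc}),
\[
\mathbb E\alpha/L\le\phi(n+1)-\phi(n)\le2d/p.
\]
Third, $\delta\le I(Z_k,Z_{k'};Z_\cB\mid Z_\cC)$. So by (\ref{window}),
\[
\mathbb E\delta/L\le d_c+d_{c+1}-d_{c+2n}-d_{c+2n+1}\le16n_0d/K.
\]
Since $ms\le1$, we have $1-(1-s)^m\ge ms/2$. The average of (\ref{main}) therefore gives
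\[
\frac{ms}{2}\le n_0d+\frac{2md}{p}+\frac{16m^2n_0d}{K}+o(1)\le4n_0d+o(1).
\]
Hence $d\ge ps/8-o(1)$, and $\Ra(s)\ge Kps/16\ge(sK/128)\log_2\mu$. \qed

\section{Achievability Proofs}

In all our schemes, $X_k=W_k+Z_k$ and $\sum_kZ_k=0$, so the server decodes by adding the messages. The masks are built from subspaces of dimension about $sL$, selected by short seeds. Masking by an extractor is a standard route to entropic security \cite{DS}. The systematic form below lets us make the masks cancel.

\begin{lemma}\label{ext}
Fix $q$ and $s$. For all large $L$ there is an integer $\Delta=O(\sqrt L\log L)$ with the following property. For each integer $v$ with $\ell+\Delta\le v\le L$, there are matrices
\[
\mathbf G_\theta=\begin{pmatrix}\mathbf I_v\\ \mathbf M_\theta\end{pmatrix}\in\F_q^{L\times v},\qquad\theta\in\F_q^\Delta,
\]
such that, for independent uniform $W\in\F_q^L$, $C\in\F_q^v$ and $\theta$, and for every $f:\F_q^L\to\F_q^\ell$,
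\[
I\big(f(W);W+\mathbf G_\theta C\mid\theta\big)\le\frac{2q}{L\ln q}.
\]
\end{lemma}

We always take $v=sL+o(L)$ and use a number of seeds that does not depend on $L$. The seeds are independent, uniform and counted in the source key, but they do not affect the rate.

For each scheme and each pair $(\cS,\cT)$, we give a function $\Gamma$ of the source key that determines $Z_\cT$, and a representation
\begin{equation}
Z_k=\mathbf P_k\mathbf G_{\theta_k}C_k+V_k,\qquad k\in\cS, \label{rep}
\end{equation}
with $\mathbf P_k$ invertible, that has two properties.
\begin{itemize}
\item[(P1)] $\mathbf P_k$, $\theta_k$ and $V_k$ are determined by $\Gamma$, while $C_\cS$ is uniform on $\F_q^{v|\cS|}$ and independent of $\Gamma$.
\item[(P2)] Each $\theta_k$ is uniform. For fixed features it is independent of $\mathbf P_k$, and for adaptive features it is independent of $(\mathbf P_k,Z_\cT)$.
\end{itemize}
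The offsets $V_k$ are zero except in Section \ref{pairwise}. Section \ref{secproof} shows that these properties imply $\varepsilon=O(1/L)$, and proves Lemma \ref{ext}.

\subsection{Achievable Scheme of Rate $sR_0$ for Fixed Features}

We use the keys of \cite[Section 5 and Lemma 6]{LZS}. Under (\ref{cover}), there is a length $L_0$ for which these are vectors $C_1,\dots,C_K\in\F_q^{L_0}$, generated from $R_0L_0$ symbols, with $\sum_kC_k=0$ and $H(C_\cS\mid C_\cT)=|\cS|L_0$ for every pair. Independent repetitions give such keys of length $v$, where $v$ is the least multiple of $L_0$ that is at least $\ell+\Delta$.

Draw one independent seed $\theta$ and set $Z_k=\mathbf G_\theta C_k$. These keys sum to zero and use $R_0v+\Delta=sR_0L+o(L)$ symbols. Properties (P1) and (P2) hold for fixed features, with $\Gamma=(\theta,C_\cT)$, $\theta_k=\theta$ and $\mathbf P_k=\mathbf I_L$. This gives the achievability in Theorem \ref{t1}.

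In this scheme a colluder's key may reveal $\theta$. Against adaptive features we have to hide a seed from every coalition.

\subsection{Achievable Scheme of Rate $s(S+T)$ for $r\ge T+1$}

We multiply two polynomial sharings, as in \cite{BGW}. One of them is assembled from replicated seeds, as in \cite{CDI}. By grouping symbols and working over an extension field, we may assume $q\ge K$. A feature over the original field is also a feature over the extension, and the rate is unchanged.

Choose distinct $x_1,\dots,x_K\in\F_q$, and put $\lambda_k=\prod_{j\ne k}(x_k-x_j)^{-1}$. Lagrange interpolation shows that $\sum_k\lambda_kP(x_k)=0$ for every polynomial $P$ of degree at most $K-2$. Let $v=\ell+\Delta$. Draw a uniform polynomial $C(x)$ of degree at most $S+T-1$ with coefficients in $\F_q^v$, and one seed $\theta_\cB$ for each set $\cB$ of $T$ users. Set
\[
\mathbf M(x)=\sum_{|\cB|=T}\mathbf M_{\theta_\cB}\prod_{j\in\cB}(x-x_j),\qquad C_k=C(x_k),\qquad
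Z_k=\lambda_k\begin{pmatrix}C_k\\ \mathbf M(x_k)C_k\end{pmatrix}.
\]
The product $\mathbf M(x)C(x)$ has degree at most $S+2T-1$. This is at most $K-2$ because $r\ge T+1$, so the keys sum to zero. They use $(S+T)v+\binom KT\Delta$ symbols.

Given a pair, choose $\cB\supseteq\cT$ of size $T$ and disjoint from $\cS$. Let $\Gamma$ consist of all seeds and $C_\cT$. For $k\in\cS$, write $\mathbf M(x_k)=\mathbf A_k+\nu_k\mathbf M_{\theta_\cB}$, where $\nu_k=\prod_{j\in\cB}(x_k-x_j)\ne0$ and $\mathbf A_k$ depends only on the other seeds. Then (\ref{rep}) holds with
\[
\theta_k=\theta_\cB,\qquad \mathbf P_k=\lambda_k\begin{pmatrix}\mathbf I_v&0\\ \mathbf A_k&\nu_k\mathbf I_{L-v}\end{pmatrix}.
\]
Any $S+T$ of the $C_j$ are jointly uniform and independent of the seeds, which gives (P1). The term of $\mathbf M(x)$ containing $\theta_\cB$ vanishes at $x_j$ for every $j\in\cT$. So $(\mathbf P_k,Z_\cT)$ does not involve $\theta_\cB$, which gives (P2) for adaptive features.

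\subsection{Achievable Scheme of Rate $s(S+T)$ for $rs\ge1$}

Here each user has its own seed $\theta_k$. Cancellation is possible because the subspaces of any $r$ users span $\F_q^L$. Let $v=\ell+\Delta+K$.

We first fix invertible matrices $\mathbf P_1,\dots,\mathbf P_K$ such that, for all seed values, the columns of any $r$ of the matrices $\mathbf P_k\mathbf G_{\theta_k}$ span $\F_q^L$. To see that they exist, draw them independently and uniformly. A given nonzero row vector annihilates $\mathbf P_k\mathbf G_{\theta_k}$ with probability $(q^{L-v}-1)/(q^L-1)\le q^{-v}$. Take a union bound over the $r$ users, their seeds and the row vector. Since $r\ell\ge L$, the failure probability is at most
\[
\binom Kr q^{r\Delta+L-rv}\le\binom Kr q^{-rK}<1.
\]

For fixed seed values, consider the space
\[
\mathcal N=\Big\{(c_1,\dots,c_K)\in(\F_q^v)^K:\ \sum_k\mathbf P_k\mathbf G_{\theta_k}c_k=0\Big\}.
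\]
By the spanning property, the projection of $\mathcal N$ to any $K-r=S+T$ blocks is onto. Choose a uniformly random linear map from $\F_q^{(S+T)v+K}$ to $\mathcal N$. Its composition with one such projection is a uniform matrix with $K$ more columns than rows, and fails to be onto with probability at most $q^{-K}$. There are fewer than $2^K$ projections, so some map works for all of them. Fix one such map for each value of the seeds.

The source key consists of the $K$ seeds and an independent uniform vector of length $(S+T)v+K$. Apply the chosen map to this vector to obtain $(C_1,\dots,C_K)$, and set $Z_k=\mathbf P_k\mathbf G_{\theta_k}C_k$. The keys sum to zero, and any $S+T$ of the $C_k$ are jointly uniform and independent of the seeds. So (P1) holds with $\Gamma=(\theta_{[K]},C_\cT)$. As $Z_\cT$ is a function of $(\theta_\cT,C_\cT)$, (P2) holds for adaptive features. This completes the achievability in Theorem \ref{t2}.

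\subsection{Achievable Scheme of Rate $s\binom K2$}\label{pairwise}

We use the usual pairwise masks, with $v=\ell+\Delta$. For each $i<j$, draw an independent seed $\theta_{ij}$ and a uniform vector $C_{ij}\in\F_q^v$. The mask $\mathbf G_{\theta_{ij}}C_{ij}$ is added to $Z_i$ and subtracted from $Z_j$. This uses $\binom K2(v+\Delta)$ symbols.

Given a pair, pick $u\notin\cS\cup\cT$. Let $\Gamma$ consist of all seeds and all $C_{ij}$ other than those joining $u$ to a member of $\cS$. For $k\in\cS$, the mask shared by $k$ and $u$ is the first term of (\ref{rep}), with $\mathbf P_k=\pm\mathbf I_L$. The other masks of user $k$ form $V_k$. The mask shared by $k$ and $u$ does not enter $Z_\cT$, so (P1) and (P2) hold for adaptive features. This gives the upper bound in Theorem \ref{t3}.

\subsection{Proof of Security}\label{secproof}

The messages of the users outside $\cS$ are uniform and independent of $(W_\cS,Z_\Sigma)$. Also, $U_\cS$ is independent of $\Gamma$ given $Z_\cT$. By (P1), the variables $(U_k,X_k)$, $k\in\cS$, are independent given $\Gamma$. The leakage (\ref{simple}) is therefore
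\[
I(U_\cS;X_\cS\mid Z_\cT)\le I(U_\cS;X_\cS\mid\Gamma)=\sum_{k\in\cS}I(U_k;X_k\mid\Gamma).
\]
Fix a value of $\Gamma$ and put $W=\mathbf P_k^{-1}W_k$, which is uniform. The $k$th term becomes $I(f(W);W+\mathbf G_{\theta_k}C_k)$, where $f(w)$ is $f_k(\mathbf P_kw)$ or $f_k(\mathbf P_kw,Z_\cT)$. This number depends on $\Gamma$ only through the function $f$ and the seed $\theta_k$. By (P2), $\theta_k$ is uniform and independent of $f$. Lemma \ref{ext} now gives $\varepsilon\le2qK/(L\ln q)$.

It remains to prove Lemma \ref{ext}. The construction is a systematic $q$-ary form of Trevisan's extractor \cite{Tre}, with the weak designs of Raz, Reingold and Vadhan \cite{RRV}.

\begin{proof}[Proof of Lemma \ref{ext}]
Let $\tau=L^{-2}$, and let $\psi$ be a nontrivial additive character of $\F_q$. For some $t=O(\log L)$, depending only on $q$ and $L$, there are vectors $\mathbf g_y\in\F_q^v$, $y\in\F_q^t$, with
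\[
|\mathbb E_y\,\psi(\langle\mathbf g_y,x\rangle)|\le\tau^2/2\quad\text{for all nonzero }x\in\F_q^v.
\]
Random vectors have this property by Hoeffding's inequality and a union bound over $x$. Let $\Phi$ be a complex function of $y$ with $|\Phi|\le1$, and suppose that $J$ vectors $x$ satisfy
\begin{equation}
|\mathbb E_y\,\Phi(y)\psi(\langle\mathbf g_y,x\rangle)|\ge\tau. \label{list}
\end{equation}
Aligning the phases of these $J$ averages, adding them and applying Cauchy--Schwarz gives $(J\tau)^2\le J+J^2\tau^2/2$. So $J\le2/\tau^2$.

Let $B=\lceil\sqrt L\rceil$, and arrange $tB$ seed symbols in $t$ rows of length $B$. For $i=1,\dots,L-v$ in turn, choose a set $\mathcal I_i$ containing one position from each row, such that
\[
\sum_{j<i}q^{|\mathcal I_i\cap\mathcal I_j|}\le(i-1)(1+q/B)^t\le i-1+e,\qquad e=L\big((1+q/B)^t-1\big).
\]
This is possible because a uniform choice of $\mathcal I_i$ meets the first bound in expectation. Note that $e=O(\sqrt L\log L)$. Let $\Delta=\lceil\max(tB,\,e+\log_q(2/\tau^3))\rceil$, leaving any extra seed symbols unused. Row $i$ of $\mathbf M_\theta$ is $\mathbf g_y$, where $y$ is the restriction of $\theta$ to $\mathcal I_i$.

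Split $W=(W',W'')$ with $W'\in\F_q^v$, and put $U=f(W)$ and $Y=W''-\mathbf M_\theta W'$. Given $\theta$, the vector $W+\mathbf G_\theta C$ is equivalent to $(W'+C,Y)$, and $W'+C$ is independent of $(W,\theta)$. Bounding relative entropy by the $\chi^2$ divergence and using Parseval's identity, we get
\begin{align}
I(U;W+\mathbf G_\theta C\mid\theta)=I(U;Y\mid\theta)&\le\sum_i\big(1-H(Y_i\mid Y_{<i},U,\theta)\big)\notag\\
&\le\frac1{\ln q}\sum_i\sum_{b\in\F_q\setminus\{0\}}\mathbb E\,\big|\mathbb E[\psi(bY_i)\mid Y_{<i},U,\theta]\big|^2. \label{four}
\end{align}
It suffices to show that each term of the double sum is at most $2\tau$.

Fix $i$ and $b$. The term equals $\mathbb E[\Phi\,\psi(bY_i)]$, where $\Phi=\Phi(Y_{<i},U,\theta)$ is the complex conjugate of the conditional expectation. Fix the seed outside $\mathcal I_i$, and let $y$ be the remaining part. For a fixed input $w=(w',w'')$ and $j<i$, the symbol $Y_j$ is a function of $|\mathcal I_i\cap\mathcal I_j|$ entries of $y$. Define the \emph{record} of $w$ to consist of $f(w)$, the tables of these $i-1$ functions, and the symbols $w''_j$ with $j\ge i$. A record has at most $\ell+e+L-v$ symbols. It determines $\Phi$ as a function of $y$, and together with $w'$ it determines $w$.

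Call $w$ bad if $|\mathbb E_y\,\Phi\,\psi(bY_i)|\ge\tau$. In that case $x=-bw'$ satisfies (\ref{list}). Hence each record belongs to at most $2/\tau^2$ bad inputs, and the fraction of bad inputs is at most $2\tau^{-2}q^{\ell+e-v}\le\tau$. The term is thus at most $2\tau$, and (\ref{four}) is at most $2q/(L\ln q)$.
\end{proof}

\section{Discussion}

We have examined how far the key rate of \cite{LZS} falls when only short unknown features of the inputs are sensitive. Under (\ref{cover}), fixed features scale the whole answer by $s$, including the part given by the linear program. For adaptive features and symmetric patterns, this scaling holds exactly when $K-S-T\ge\min(T+1,1/s)$. The two sufficient conditions correspond to two ways of cancelling masks whose seeds are hidden, and Lemma \ref{master} rules out every scheme when both fail.

Several questions are left open. We have not determined $\Ra(s)$ when the criterion fails, even for three users. For $S=1$, $T=K-2$ and $s\le1/K$, our bounds place it between constant multiples of $sK\log K$ and $sK^2$. We also do not know the adaptive criterion for general patterns, where the users outside $\oS$ hold keys of different sizes. Finally, (\ref{cover}) cannot simply be dropped from Theorem \ref{t1}. If $K=2$, both users are protected jointly and $s<1/2$, then features on disjoint sets of coordinates are jointly independent of the sum. They force a rate of at least $2s$, although the rate in \cite{LZS} is $1$.

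\end{document}
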